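# Pricing WiFi When Time in Coverage Is Known Only Within a Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat fee maximizes an uncongested WiFi monopolist's revenue when all users spend the same time in coverage. We ask what to charge when this time is private, is independent of the valuation, and is known only to lie in a range of ratio $H$. The provider may offer any menu of connection-time allowances, including random ones, and maximizes worst-case revenue per unit of covered time. First, for utility $\theta\ln(1+kd)$ and uniform $\theta$, we solve the problem exactly when $H$ is close to 1. Second, for fixed $k$ and $H\to\infty$, we prove that the best menu beats the best per-minute price by the relative margin $(1+o(1))\big(\frac{\pi k}{(k+2)\ln H}\big)^2$. This law extends, with an explicit constant, to smooth nondegenerate markets with increasing relative curvature of utility and a concave-then-convex revenue curve. Finally, we examine its limits. With uniform valuations and $k=H^\alpha$, the ratio of the two revenues tends to $1+\alpha$. With logarithmic utility and arbitrary finite-mean valuations, its supremum is $(1+k)\ln(1+k)/k$ for every $H$.

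## 1 Introduction

Public WiFi has been sold to residents by the month and to travelers by the minute. Duan, Huang and Shou [1] study both practices. They prove that a local monopolist earns more from a flat fee than from a usage-based price, and they attribute a global provider's usage-based price to the need to soften competition with local partners.

Their local model gives every user the same time in coverage, and travelers are assumed not to buy monthly plans. In practice, one customer passes through an airport and another stays for weeks. A provider who cannot tell them apart could try to sort them with bundles, volume discounts, or plans valid at only some hotspots. This suggests two questions. *What is the best pricing scheme when time in coverage is known only within a range? How much more does it earn than a single price per minute?*

We add a private time in coverage to the two-stage game of [1], and let $H$ be the ratio of the longest possible time to the shortest. We obtain the following results.

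- *An exact solution for narrow ranges:* In the market of [1], for $H$ close enough to 1, an allowance followed by overage charges is optimal among all menus. Section 3 gives it in closed form.
- *A sharp law for wide ranges:* In every regular market (defined in Section 4), including that of [1], the best menu gains asymptotically an explicit constant times $\pi^2/\ln^2H$ over usage-based pricing. Near-optimal menus must give, in a mean-square sense, a volume discount shaped like a tangent function. This is our main result.
- *Tight limits outside this regime:* For logarithmic utility, Section 5 finds the gain when valuations are uniform and $k$ is a power of $H$. It also finds the largest gain over all finite-mean valuation distributions.

### 1.1 Related Work

Three lines of work are relevant. The first studies nonlinear pricing with several private parameters [4]–[6]. The closest model is that of Devanur, Haghpanah and Psomas [7], in which value is linear up to a private cap. They prove that deterministic prices are optimal when revenue curves are concave. If value and cap are independent in that model, a per-unit price loses nothing, so our question arises from diminishing returns. Buyers who differ in value and scale also appear in [9], under a Cobb–Douglas technology, and in the empirical study [10].

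The second gives guarantees for simple pricing [11]–[13]. Bergemann, Heumann and Morris [11] show that, for constant-elasticity demand, linear pricing guarantees the largest share of social surplus. Under constant elasticity, our two private parameters would merge into one. We keep them distinct and determine what a bounded range is worth.

The third concerns estimating a normal mean known to lie in $[-m,m]$. A two-point prior is least favorable for small $m$ [14], while for large $m$ the minimax risk is $1-\pi^2/m^2+o(m^{-2})$, obtained from a squared-cosine prior [15], [16]. Our results follow the same pattern, and we borrow the squared-cosine weight. Placing multipliers on incentive constraints is also a standard method [6], [8].

### 1.2 Taxonomy

- *Time in coverage:* the time $\tau$ that a user spends within reach of the hotspots during one billing period. The provider can measure only connected time.
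- *Plan:* a pair $(X,P)$, where $X\in[0,\infty]$ is a possibly random allowance of connected time and $P\ge0$ is a fee.
- *Menu:* any set of plans containing $(0,0)$. A *tariff* is a menu of deterministic plans.
- *Meter:* the usage-based tariff that charges $px$ for $x$ units.
- *Baseline market:* the market of [1], with $u(d)=\ln(1+kd)$, $k>0$, and valuations uniform on $[0,1]$.

## 2 Pricing with Private Time in Coverage

A single provider, with no costs or congestion, announces a menu in Stage I. Users choose plans in Stage II. We analyze the stages in reverse order.

### 2.1 Stage II: Users' Plan Choices

A user of type $(\theta,\tau)$ values $x$ units at $\theta\tau u(x/\tau)$. Here $u(0)=0$, and $u(d)=L:=u(1)$ for $d\ge1$. Throughout, $u$ is $C^3$ on $[0,1]$, with $u'>0>u''$, and its relative curvature
$$\kappa(d)=-d\,u''(d)/u'(d)$$
satisfies $\kappa'>0$. In the baseline market, $\kappa(d)=kd/(1+kd)$.

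The user's payoff per unit of covered time is
$$W(\theta,\tau)=\max_{(X,P)}\{\theta\,\mathbb E u(X/\tau)-P/\tau\}.$$
We close the menu under weak limits, so that the maximum exists, and break ties toward the larger fee. Then $W$ is convex in $\theta$ and $0\le W\le\theta L$. It is locally Lipschitz, since $\tau u(x/\tau)$ is $L$-Lipschitz in $\tau$.

The chosen plan has quality $q=\mathbb Eu(X/\tau)\in[0,L]$, which is the right derivative of $W$ in $\theta$. The payment per unit of covered time is $t=\theta q-W$.

Write $\ell=\ln\tau$, and define $r$ by $r(u(d))=d\,u'(d)$. Since $r'(u(d))=1-\kappa(d)$, the function $r$ is strongly concave.

**Lemma 1.** *For every menu, $\partial_\ell W\ge t-\theta r(q)$ wherever the derivative exists.*

*Proof.* Let $(X,P)$ be the plan of type $(\theta,\tau)$, and put $D=\min(X/\tau,1)$. A user who stays longer may buy this plan, so for $h\ge0$,
$$W(\theta,\tau e^h)\ge\theta\,\mathbb Eu(e^{-h}D)-e^{-h}t,$$
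with equality at $h=0$. Hence $\partial_\ell W\ge t-\theta\,\mathbb E\,r(u(D))$. Jensen's inequality finishes the proof. ∎

### 2.2 Stage I: The Provider's Menu Choice

Valuations are independent of $\tau$ and have a known distribution with finite positive mean. Let $R(s)=s\Pr(\theta\ge s)$. Because $t(\theta)=\int_{(0,\theta]}s\,dq(s)$, the revenue per unit of covered time from users with time $\tau$ is
$$\rho(\tau)=\int R\,dq=-\int_0^\infty qR'\,d\theta,\tag{1}$$
where the second form applies when $R$ is Lipschitz. The best guarantee over all distributions of $\tau$ on $[1,H]$ is
$$V(H)=\sup_{\text{menus}}\ \inf_{1\le\tau\le H}\rho(\tau).$$
By a change of time unit, any interval of ratio $H$ has the same value.

Equation (1) gives $V(H)\le V(1)=L\max R$, and a flat fee attains $V(1)$. This is the classical posted-price theorem [2], [3].

Under a meter with price $p$, usage $d_p(\theta)$ is 0 below $a_p=p/u'(0)$ and 1 above $b_p=p/u'(1)$. In between, it solves $\theta u'(d)=p$. The quality $q_p$ and payoff $W_p$ do not depend on $\tau$, and $\partial_pW_p=-d_p$. The revenue is
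$$m(p)=\int_0^1u'(z)R\big(p/u'(z)\big)\,dz.$$
Let $p^*$ be a maximizer and $m^*=m(p^*)$, so that $V(H)\ge m^*$. In the baseline market, $p^*=k/(k+2)$, $m^*=p^*/2$ and $V(1)=L/4$, as found in [1].

## 3 Optimal Pricing for a Narrow Range

Consider the baseline market. One unit of time is worth $\theta L$ to a user with $\tau=1$. It is worth $\theta M$ to a user with $\tau=H$, where $M=H\ln(1+k/H)\ge L$. The provider would like to charge the two groups $L/2$ and $M/2$ for this unit. Equalizing the losses from a common price gives
$$\delta=\frac{(M-L)^2}{4(\sqrt L+\sqrt{HM})^2},\qquad P_0=\frac L2+\sqrt{L\delta}=\frac M2-\sqrt{HM\delta}.$$

**Theorem 1.** *In the baseline market, for each $k$ there is $H_0>1$ such that $V(H)=L/4-\delta$ for $1\le H\le H_0$. An optimal tariff sells the first unit as a block for $P_0$, and then charges the marginal price $\frac{k}{2(1+kx/H)}$ for $1\le x\le H$.*

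Appendix A contains the proof. For comparison, the best flat fee guarantees $LH/(1+H)^2$. As $H\downarrow1$, the optimal tariff's shortfall from $L/4$ is a fraction $(1-u'(1)/L)^2$ of the flat fee's shortfall, which is under 8% for $k=1$. The flat fee thus stops being optimal as soon as times in coverage differ.

## 4 Usage-based Pricing Is Nearly Optimal for a Wide Range

Put $a=a_{p^*}$ and $b=b_{p^*}$. We call a market *regular* if, in addition to the assumptions of Section 2:

- $R$ is Lipschitz, concave up to some point, and convex afterwards;
- $R$ is $C^2$ near $[a,b]$, $R''(a)<0$, and $R(b)>0$.

For a smooth density $f$ we have $R''=-(\theta^2f)'/\theta$, so the shape condition says that $\theta^2f$ is single-peaked. The baseline market is regular for every $k$. So is any market with exponential or lognormal valuations.

### 4.1 A Revenue Bound for All Menus

We attach a multiplier to the inequality of Lemma 1. Let $g_p(z)=R'(p/u'(z))$, and consider pairs $(\gamma,p)$ with
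$$\int_0^1z^{-\gamma}g_p(z)\,dz=0.\tag{2}$$
The pair $(0,p^*)$ qualifies because $m'(p^*)=0$. Define
$$\Lambda(\theta)=\int_0^1z^{-\gamma}g_p\big(z\,d_p(\theta)\big)\,dz,\qquad\lambda=-\Lambda',\qquad\|q-q_p\|=\int_0^{b_p}|q-q_p|\,d\theta.$$

**Lemma 2.** *In a regular market there are $c,C>0$ such that the following holds for all solutions of (2) near $(0,p^*)$. The multiplier $\lambda$ lies in $[c,C]$ on $(a_p,b_p)$ and vanishes outside $[a_p,b_p]$. For every menu and every $\tau$,*
$$\rho\le m(p)+\int\lambda\,(t-\theta r(q))\,d\theta+\gamma\int\lambda\,(W-W_p)\,d\theta-c\|q-q_p\|^2.\tag{3}$$

Appendix B contains the proof. At $(0,p^*)$, the two lemmas give $\rho\le m^*+\int\lambda\,\partial_\ell W\,d\theta$ for almost every $\ell$. Average over $0\le\ell\le\ln H$ and use $0\le W\le\theta L$. In the baseline market, $g_{p^*}(z)=p^*(1-2z)$, so $\lambda=1$ on $(a,b)$ and $\int\theta\lambda\,d\theta=m^*$. This proves the following bound.

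**Proposition 1.** *In a regular market, $V(H)\le m^*+\frac{L}{\ln H}\int\theta\lambda\,d\theta$ for all $H>1$. In the baseline market,*
$$1\le\frac{V(H)}{m^*}\le1+\frac{\ln(1+k)}{\ln H}.$$

### 4.2 The Exact Gain from Nonlinear Pricing

For a fixed market, the true gain is much smaller. It depends on two constants, both evaluated at $(0,p^*)$:
$$A=-m''(p^*),\qquad B=\int_0^1g_{p^*}(z)\ln(1/z)\,dz=\int\lambda\,d_{p^*}\,d\theta.$$
The last equality follows by integration by parts and shows that $B>0$.

We also have $A>0$. Indeed, a meter with price $p$ satisfies $t\le\theta r(q)$ by Lemma 1. So (3) gives $m(p)\le m^*-c\,(W_p(b)-W_{p^*}(b))^2$, and $\partial_pW_p(b)=-1$ at $p^*$.

**Theorem 2.** *Fix a regular market. Let $\tau$ range over $[H^{-1/2},H^{1/2}]$, put $\omega=\pi/\ln H$, and let $H\to\infty$.*

*(i) The best guarantee is*
$$V(H)=m^*+\Big(\frac{2B^2}{A}+o(1)\Big)\frac{\pi^2}{\ln^2H},$$
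*and tariffs achieve this expansion.*

*(ii) Take any menus that guarantee $V(H)-o(\omega^2)$, and let*
$$\hat p(\ell)=p^*-\frac{2B}{A}\,\omega\tan(\omega\ell).$$
*For fixed $\theta<b$ and $0<\sigma<1/2$, the mean of $|W(\theta,e^\ell)-W_{\hat p(\ell)}(\theta)|^2$ over $|\ell|\le\sigma\ln H$ is $o(\omega^2)$.*

Appendix C contains the proof. In the baseline market, $A=1/p^*$ and $B=p^*/2$, so
$$\frac{V(H)}{m^*}=1+(1+o(1))\left(\frac{\pi k}{(k+2)\ln H}\right)^2.$$

The intuition is as follows. Let the marginal price be $p^*+\xi(\ln x)$, with $\xi$ small and slowly varying. Revenue at time $e^\ell$ then changes by about $-B\xi'(\ell)-A\xi(\ell)^2/2$. A falling price helps, because it moves the tariff toward a flat fee, while distance from $p^*$ hurts. To gain the same amount from every group, the price must fall faster the further it is from $p^*$. The solution is a tangent, and the whole range must fit between two of its poles.

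Part (ii) shows that this discount is necessary. Since $\hat p-p^*$ has order $\omega$, it fixes the first-order effect on the payoffs of unsaturated users.

## 5 Impact of Elasticity and Valuations

### 5.1 Large Elasticity

In [1], the flat fee's advantage grows like $\frac12\ln k$. Part of this advantage survives when $k$ is a power of $H$.

**Theorem 3.** *In the baseline market with $k=H^\alpha$ and fixed $\alpha>0$, we have $V(H)/m^*\to1+\alpha$ as $H\to\infty$.*

Appendix D proves this using power tariffs. Proposition 1 is therefore asymptotically tight in this regime, and Theorem 2 cannot hold uniformly in $k$.

### 5.2 Irregular Valuations

Suppose a plan is valid at only a fraction $\phi$ of the hotspots, over which users' time is evenly spread. An allowance $\phi x$ on this plan is worth $\theta\phi\tau u(x/\tau)$. This equals the value of receiving $x$ with probability $\phi$, so such coverage tiers are among our menus. In a regular market they add only $o(1/\ln^2H)$ to what tariffs guarantee. Without regularity, they can recover almost the whole revenue of a provider who observes $\tau$.

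**Theorem 4.** *Let $u(d)=\ln(1+kd)$. For every $H\ge1$, the supremum of $V(H)/m^*$ over valuation distributions with finite positive mean is $(1+k)\ln(1+k)/k$. It is approached by finitely supported distributions and menus of metered coverage tiers, neither of which depends on $H$.*

Appendix E contains the proof.

## 6 Conclusion

In the market of [1], flat and usage-based pricing are the two ends of a single optimization problem. The flat fee is optimal when times in coverage are equal, and an allowance with overage charges is optimal when they differ slightly. When they differ widely, the advantage of all other menus over the meter vanishes like $1/\ln^2H$. A global provider thus has a reason to meter even without local competitors.

Several questions remain. We have no formula for intermediate $H$, and we have not quantified $H_0$ or the error term in Theorem 2. The billing period is fixed, so passes of different calendar lengths lie outside the model. Congestion and correlation between $\theta$ and $\tau$ are also left open.

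## Appendix A: Proof of Theorem 1

Take $H\le2$, so that $u'(x/H)\le2u'(x)$ on $[0,1]$. By (1),
$$\rho(\tau)=\int_0^1(2\theta-1)q\,d\theta=W(1,\tau)-2\int_0^1W\,d\theta.$$

### A.1 Upper Bound

Given a menu, put $P=L-W(1,1)\in[0,L]$. Since $q\le L$, we have $W(\theta,1)\ge(\theta L-P)^+$ for $\theta\le1$. Hence
$$\rho(1)\le L/4-(P-L/2)^2/L.$$

Let $(X,P')$ be the plan of type $(1,1)$, and put $D=\min(X,1)$. For $\theta\le1/2$, the function $\theta Hu(x/H)-u(x)$ is nonincreasing on $[0,1]$. Therefore
$$HW(\theta,H)\ge\theta H\,\mathbb Eu(D/H)-P'\ge\theta M-L+\mathbb Eu(D)-P'=\theta M-P.$$
Using $q\le L$ for $\theta>1/2$, we get
$$\rho(H)\le\frac L4-2\int_0^{1/2}W(\theta,H)\,d\theta\le\frac L4-\frac{((M/2-P)^+)^2}{HM}.$$
If $P\ge P_0$, then $\rho(1)\le L/4-\delta$. Otherwise $\rho(H)\le L/4-\delta$.

### A.2 Lower Bound

Use the stated tariff and put $M_\tau=\tau u(1/\tau)$. The first block is worth its price to valuations above $P_0/M_\tau$. Unit $x\in[1,\tau]$ is worth its price to valuations above
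$$\vartheta(x)=\frac{u'(x/H)}{2u'(x/\tau)}.$$
This function is nondecreasing and at most 1 on $[0,\tau]$. Also $P_0/M_\tau\le M/(2M_\tau)\le\vartheta(1)$, because the middle term is a weighted average of $\vartheta$ over $[0,1]$. The thresholds are thus ordered, and they describe users' choices.

Since $R(s)=1/4-(s-1/2)^2$ on $[0,1]$, equation (1) gives $\tau\rho(\tau)=\tau L/4-N(\tau)$, where
$$N(\tau)=\frac{(P_0-M_\tau/2)^2}{M_\tau}+\int_1^\tau\frac{(u'(x/H)-u'(x/\tau))^2}{4u'(x/\tau)}\,dx.$$
We have $N(1)=\delta$ and $N(H)=H\delta$.

The formula extends smoothly in $(\tau,H,P_0)$ to a neighborhood of $(1,1,L/2)$. At $H=1$ the integral is $O((\tau-1)^3)$, so at that point $N''=(L-u'(1))^2/(2L)>0$. For $H$ near 1, $N$ is therefore convex on $[1,H]$. Hence $N(\tau)\le\tau\delta$ throughout. ∎

## Appendix B: Proof of Lemma 2

Because the mean is finite, $R(s)\to0$ as $s\to\infty$. On the convex part of $R$ we therefore have $R'\le0$, strictly wherever $R>0$. For $p$ near $p^*$, the point $a_p$ lies in the concave part, $R''(a_p)<0$, and $R>0$ on $(0,b_p]$.

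### B.1 Positivity of the Multiplier

Write $g=g_p$ and $\Lambda(\theta)=\bar g(d_p(\theta))$, where
$$\bar g(d)=\int_0^1z^{-\gamma}g(zd)\,dz=d^{\gamma-1}\int_0^dz^{-\gamma}g(z)\,dz.$$
Differentiating the two forms gives
$$\bar g'(d)=\int_0^1z^{1-\gamma}g'(zd)\,dz,\qquad d\,\bar g'(d)=g(d)-(1-\gamma)\bar g(d).\tag{4}$$

If $p/u'(d)$ is in the concave part, then $g'\le0$ on $[0,d]$ and $g'(0)<0$. The first identity gives $\bar g'(d)<0$.

Otherwise $g<0$ on $[d,1]$. By (2), $\bar g(d)=-d^{\gamma-1}\int_d^1z^{-\gamma}g\,dz\ge0$, and the second identity gives $\bar g'(d)<0$.

On $(a_p,b_p)$ we have $\lambda=-\bar g'(d_p)\,d_p'$, with $d_p'=-u'(d_p)/(\theta u''(d_p))>0$. Continuity and compactness give the uniform bounds on $\lambda$. Outside this interval $d_p$ is constant, so $\lambda=0$.

### B.2 The Revenue Inequality

Integration by parts gives $\int\lambda W=\int\Lambda q$. Together with (1) and $t=\theta q-W$, this yields
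$$\rho-\int\lambda(t-\theta r(q))-\gamma\int\lambda W=\int\Phi(\theta,q(\theta))\,d\theta,\tag{5}$$
where
$$\Phi(\theta,y)=[(1-\gamma)\Lambda-R'-\theta\lambda]\,y+\theta\lambda\,r(y).$$
We check that $y=q_p(\theta)$ maximizes $\Phi$ on $[0,L]$. Below, $c_1>0$ is a uniform constant.

- *Low valuations, $\theta<a_p$.* Here $q_p=0$ and $\Phi=[R'(a_p)-R'(\theta)]y\le-c_1(a_p-\theta)y$. This uses concavity and the fact that $R''<0$ near $a$.
- *Medium valuations, $a_p<\theta<b_p$.* By (4), $(1-\gamma)\Lambda-R'=\theta\lambda\kappa(d_p)$. Thus $\Phi=\theta\lambda[r(y)-r'(q_p)y]$, which falls short of its value at $q_p$ by at least $c_1(y-q_p)^2$.
- *High valuations, $\theta>b_p$.* We have $R'(b_p)=\bar g'(1)<0$, so $R'\le0$ from there on. Thus $\Phi=-R'y$ is maximized at $q_p=L$.

Since $0\le q\le L$, we have $\int_0^{a_p}(a_p-\theta)q\,d\theta\ge(\int_0^{a_p}q\,d\theta)^2/(2L)$. Applying Cauchy–Schwarz on $(a_p,b_p)$, we conclude that
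$$\int\Phi(\theta,q)\,d\theta\le\int\Phi(\theta,q_p)\,d\theta-c\|q-q_p\|^2.$$
The meter has $t=\theta r(q_p)$ on $(a_p,b_p)$. So (5), applied to the meter, evaluates the integral on the right as $m(p)-\gamma\int\lambda W_p$. This proves (3). ∎

## Appendix C: Proof of Theorem 2

Put $K=B^2/A$ and fix $\eta\in(0,1)$.

### C.1 Upper Bound

At $(0,p^*)$, the left side of (2) has partial derivative $B$ in $\gamma$ and $-A$ in $p$. Hence (2) defines a $C^1$ function $p(\gamma)$ with $p'(0)=B/A$. As $\gamma\to0$,
$$m(p(\gamma))=m^*-\tfrac12K\gamma^2+o(\gamma^2),\qquad p'(\gamma)\int\lambda\,d_p\,d\theta=K+o(1).\tag{6}$$

We let the multiplier vary with $\ell$ by setting
$$\nu(\ell)=\cos^2(\omega\ell),\qquad\gamma(\ell)=\dot\nu/\nu=-2\omega\tan(\omega\ell).$$
Dots denote derivatives in $\ell$. Then
$$-\dot\gamma=2\omega^2+\gamma^2/2=2\omega^2/\nu.\tag{7}$$
For a small fixed $\epsilon>0$, let $J$ be the part of $|\ell|<\frac12\ln H$ on which $|\gamma|\le\epsilon$. It omits a length of at most $2/\epsilon$ at each end, so $\int_J\nu\sim\frac12\ln H$. At its endpoints, $\nu\le4\omega^2/\epsilon^2$.

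Given any menu, define on $J$
$$I(\ell)=\int\lambda(W-W_p)\,d\theta=\int\Lambda(q-q_p)\,d\theta,$$
with all parameters evaluated at $\gamma(\ell)$. This is bounded independently of the menu and of $H$.

The function $\Lambda$ is uniformly Lipschitz in $\gamma$. It is differentiable in $\gamma$ for $\theta\ne a_p,b_p$, with derivative zero above $b_p$. Split an increment of $I$ into the change in $W-W_p$, using the first form, and the change in the multiplier, using the second. This shows that $I$ is Lipschitz. Fubini's theorem and dominated convergence then give, for almost every $\ell$,
$$\dot I=\int\lambda\,\partial_\ell W+\dot\gamma\,p'(\gamma)\int\lambda\,d_p+\dot\gamma\int(\partial_\gamma\Lambda)(q-q_p).$$

The last term has absolute value at most $\frac c2\|q-q_p\|^2+C_1\dot\gamma^2$, where $C_1$ depends only on the market. Lemmas 1 and 2 therefore give
$$\rho+\frac c2\|q-q_p\|^2\le m(p)+|\dot\gamma|\,p'(\gamma)\int\lambda\,d_p+C_1\dot\gamma^2+\dot I+\gamma I.$$

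For large $H$, (7) gives $\gamma^2/2\le|\dot\gamma|\le\epsilon^2$ on $J$. Substituting (6) and (7), the terms $\pm K\gamma^2/2$ cancel. If $\epsilon$ is small enough in terms of $\eta$, the right side is at most
$$m^*+2K\omega^2+\eta|\dot\gamma|+\dot I+\gamma I.$$

Multiply by $\nu$ and integrate over $J$. We have $\nu|\dot\gamma|=2\omega^2$. Also $\nu(\dot I+\gamma I)$ is the derivative of $\nu I$, so its integral is $O(\omega^2/\epsilon^2)$. Dividing by $\int_J\nu$ gives, uniformly over menus,
$$\inf_\tau\rho+\frac c2\,\frac{\int_J\nu\|q-q_p\|^2}{\int_J\nu}\le m^*+(2K+4\eta+o(1))\,\omega^2.\tag{8}$$
As $\eta$ is arbitrary, the upper bound follows.

### C.2 Lower Bound

Let $v=(1-\eta)\omega$. Choose a compactly supported $C^2$ function $\chi$ that equals $-(2B/A)\tan s$ for $|s|\le(1-\eta)\pi/2$. Offer the tariff with no fixed fee and marginal price $p^*+v\chi(v\ln x)$. The estimates below may depend on $\eta$, but they are uniform in $\tau$.

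Fix $\tau$ and put $s=v\ln\tau$, so that $|s|\le(1-\eta)\pi/2$. A user chooses $d\in[0,1]$ to maximize $\int_0^du'(z)(\theta-\vartheta(z))\,dz$, where
$$\vartheta(z)=\frac{p^*+\xi(z)}{u'(z)},\qquad\xi(z)=v\chi(s+v\ln z).$$

These thresholds need not increase near $z=0$, so we first bound the effect of this. We have $\xi=O(v)$ and $\xi'=O(v^2/z)$, while $(1/u')'$ has a positive lower bound. Take $z_0=C_2v$ with $C_2$ large. For small $v$, the function $\vartheta$ increases on $[z_0/2,1]$ and is less than $\vartheta(z_0)$ on $(0,z_0/2]$.

Hence a unit $z>z_0$ is bought exactly by the valuations at least $\vartheta(z)$. The remaining part of the measure $dq$ lies within $O(v)$ of $a$. Its mass is $u(z_0)=O(v)$, and its first moment is the payment for usage $z_0$, namely $\int_0^{z_0}\vartheta u'\,dz$. The image of $u'\,dz$ on $(0,z_0]$ under $\vartheta$ has the same mass and first moment, and also lies within $O(v)$ of $a$. Expanding $R$ at $a$ in (1) therefore gives
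$$\rho(\tau)=\int_0^1u'(z)R(\vartheta(z))\,dz+O(v^3).$$

Now $\xi(z)=v\chi(s)+v^2\chi'(s)\ln z+O(v^3\ln^2z)$ and $\xi(z)^2=v^2\chi(s)^2+O(v^3|\ln z|)$. Expand the integrand to second order in $\xi$ and use $\int_0^1g_{p^*}=0$. This gives
$$\rho(\tau)=m^*-v^2\big(B\chi'(s)+\tfrac12A\chi(s)^2\big)+o(v^2)=m^*+2Kv^2+o(v^2),$$
since $\sec^2s-\tan^2s=1$. Letting $\eta\downarrow0$ proves (i).

### C.3 Shape of Near-Optimal Menus

For the menus in (ii), part (i) and (8) bound the $\nu$-weighted mean of $\|q-q_p\|^2$ by $(8\eta/c+o(1))\omega^2$. The constant $c$ does not depend on $\eta$.

For large $H$, the interval $|\ell|\le\sigma\ln H$ lies in $J$. On it, $\nu\ge\cos^2(\pi\sigma)$, $p(\gamma(\ell))=\hat p(\ell)+o(\omega)$, and $\theta<b_p$. Thus
$$|W(\theta,e^\ell)-W_{\hat p(\ell)}(\theta)|\le\|q-q_p\|+o(\omega).$$
Letting $\eta\downarrow0$ proves (ii). ∎

## Appendix D: Proof of Theorem 3

Proposition 1 gives the upper bound, and $m^*\to1/2$. For the lower bound, take $\tau\in[1/H,1]$, fix $\beta\in(\frac1{1+\alpha},1)$, and charge $x^\beta/\beta$ for $x$ units. With $y=kx/\tau\in[0,k]$, a user maximizes
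$$\theta\ln(1+y)-\varepsilon y^\beta/\beta,\qquad\varepsilon=\tau^{\beta-1}k^{-\beta}\le H^{1-\beta-\alpha\beta}\to0.$$

For fixed $\theta\in(0,1]$, the maximum tends to infinity uniformly in $\tau$. So does every maximizer $y$. At $y=k$, the derivative has the sign of $\theta k/(1+k)-\tau^{\beta-1}<0$, so the maximizer is interior. The first-order condition gives
$$t=\frac{\varepsilon y^\beta}{\beta}=\frac\theta\beta\cdot\frac y{1+y}\to\frac\theta\beta.$$
By Fatou's lemma, $\liminf V(H)\ge1/(2\beta)$. Let $\beta\downarrow1/(1+\alpha)$. ∎

## Appendix E: Proof of Theorem 4

The claimed supremum is $L/u'(1)$. The meter with price $su'(1)$ sells full usage to all valuations at least $s$. Hence $m^*\ge u'(1)\max R$, and $V(H)\le L\max R$ gives the upper bound.

For the lower bound, fix $n$ and $S>1+k$. Let valuations take the values 0 and $\theta_i=S^i$, with $\Pr(\theta\ge\theta_i)=S^{-i}$ for $1\le i\le n$.

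Under a meter, valuation $\theta$ pays $\min((\theta-p/k)^+,p)\le\theta u'(1)$ per unit of covered time. If $\theta_i$ is the lowest valuation that pays, then $p<k\theta_i$. That valuation contributes at most $u'(1)$, and the higher ones together contribute at most $k/S$. Thus $m^*\le u'(1)+k/S$.

Now put $\zeta=1-u'(1)/L\in(0,1)$ and $\phi_i=\zeta^{n-i}$. Tier $i$ offers any allowance $x$, granted with probability $\phi_i$, for the fee $\phi_i\theta_iu'(1)x$.

For every $\tau$, valuation $\theta_i$ takes full usage in tier $i$ and obtains the payoff $\phi_i\zeta L\theta_i$. Any lower tier gives strictly less, because its quality is at most $\phi_i\zeta L$ and it is not free. Any higher tier gives nothing, because $Su'(1)>u'(0)$. So each valuation chooses its own tier, and
$$\rho(\tau)\ge(1-1/S)\,u'(1)\sum_{i=1}^n\phi_i=(1-1/S)(1-\zeta^n)L.$$
Let $n,S\to\infty$. ∎

## References

[1] L. Duan, J. Huang and B. Shou, "Pricing for local and global WiFi markets," arXiv:1407.4355, 2014.

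[2] R. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[3] J. Riley and R. Zeckhauser, "Optimal selling strategies: When to haggle, when to hold firm," *Quarterly Journal of Economics*, 1983.

[4] J.-J. Laffont, E. Maskin and J.-C. Rochet, "Optimal nonlinear pricing with two-dimensional characteristics," in *Information, Incentives, and Economic Mechanisms*, 1987.

[5] R. Wilson, *Nonlinear Pricing*, Oxford University Press, 1993.

[6] J.-C. Rochet and P. Choné, "Ironing, sweeping, and multidimensional screening," *Econometrica*, 1998.

[7] N. Devanur, N. Haghpanah and C.-A. Psomas, "Optimal multi-unit mechanisms with private demands," arXiv:1704.05027, 2017.

[8] A. Fiat, K. Goldner, A. Karlin and E. Koutsoupias, "The FedEx problem," *ACM EC*, 2016.

[9] D. Bergemann, A. Bonatti and A. Smolin, "The economics of large language models: Token allocation, fine-tuning, and optimal pricing," 2025.

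[10] S. Ghili and R. Yoon, "An empirical analysis of optimal nonlinear pricing in business-to-business markets," arXiv:2302.11643, 2023.

[11] D. Bergemann, T. Heumann and S. Morris, "The optimality of constant mark-up pricing," arXiv:2301.13827, 2023.

[12] G. Carroll, "Robustness and separation in multidimensional screening," *Econometrica*, 2017.

[13] D. Bergemann, Y. Cai, J. Wu and K. Zabarnyi, "The near-optimality of two-part tariffs for nonlinear pricing," Cowles Foundation Discussion Paper 2534, 2026.

[14] G. Casella and W. Strawderman, "Estimating a bounded normal mean," *Annals of Statistics*, 1981.

[15] P. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Annals of Statistics*, 1981.

[16] B. Levit, "On asymptotic minimax estimates of the second order," *Theory of Probability and Its Applications*, 1980.
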